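\documentclass[journal,a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\st}{\rightsquigarrow}
\newcommand{\hd}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{On Continuous Steering of Discrete-time Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when the inputs that steer a controllable homogeneous discrete-time bilinear system can be chosen as one continuous function of the nonzero initial and terminal states. For multi-input systems in dimension two, a rational function without poles and at most four steps always suffice, and four is optimal. In any dimension $n\geq2$, for systems with at least one invertible transition matrix, a continuous choice exists if and only if an integer defined by a single step of the system equals one. The choice can then be made real analytic. For such systems the condition holds whenever there are more than $n(n-1)/2$ independent inputs, a bound that is sharp for systems with drift. It reduces to an algebraic test for all controllable single-input systems and almost all controllable multi-input systems. If both invertible and singular transition matrices occur, three continuous formulas always suffice, and the least number is determined in the single-input case. Examples illustrate the results.
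\end{abstract}

\section{Introduction}

In a bilinear system the inputs multiply the state. Controllability of such a system says that each transition between nonzero states is achieved by some inputs. It does not say how these inputs vary with the two states. If they must jump somewhere, then an arbitrarily small change in the data can call for an entirely different control sequence.

We consider the system
\begin{equation}\label{sys}
x(k+1)=M(u(k))\,x(k),\qquad M(u)=A+\sum_{i=1}^{m}u_iB_i,
\end{equation}
where $x(k)\in\R^n$, $u(k)\in\R^m$, $n\geq2$, $m\geq 1$, and $B_1,\ldots,B_m$ are linearly independent. The system is \emph{without drift} if $A=0$. It is \emph{regular} if at least one transition matrix $M(u)$ is invertible. It is \emph{controllable} if every state in $\R^n_*=\R^n\setminus\{0\}$ can be transferred to every state in $\R^n_*$ in finitely many steps.

Classical controllability criteria for subclasses of \eqref{sys} are found in \cite{GTZ,EM}, and algorithms that compute the inputs for special classes of bilinear systems in \cite{Tie12,TieAut}. Tie \cite{Tie} characterized controllability for $n=2$, $m\geq2$ and gave explicit inputs. His formulas distinguish several cases and can blow up where one case meets another. This raises a question that seems not to have been asked: \emph{can the cases be avoided, so that one continuous formula gives the inputs for all pairs of states?}

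In continuous time the answer is always negative, because a continuous family of trajectories ending at one state would contract $\R^n_*$ to a point. This observation underlies Farber's topological complexity \cite{Far}. A related obstruction for a continuous-time bilinear system appears in \cite{AG}. Positive results, such as the fibration property of endpoint maps \cite{DR} and the continuous factorization of matrices into elementary ones \cite{Vas}, stay within one homotopy class. A discrete-time trajectory can jump, however, and a family of states can change its homotopy class. We determine when this is enough.

The results for controllable systems are as follows. Every multi-input system in dimension two has a single rational formula with at most four steps (Theorem 1). In any dimension, a regular system has an \emph{index} $d\geq0$, and a continuous formula exists exactly when $d=1$ (Theorem 2). For regular systems this holds if $m>n(n-1)/2$ (Theorem 3), which for $n=2$ is the multi-input assumption of \cite{Tie}. For almost all systems with drift it holds exactly when some nonzero state can be sent to the origin (Theorem 4), even though the steering trajectories must avoid the origin. For single-input systems the index is read off from the pencil $A+uB_1$ (Theorem 5). Finally, a regular system with a singular transition matrix never needs more than three formulas (Theorem 6).

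Section II treats dimension two and Section III arbitrary dimension. Section IV counts the formulas needed when one is not enough. Section V contains examples and Section VI conclusions. One long proof is placed in the appendix.

\section{Continuous Steering in Dimension Two}

A control sequence $w=(u(0),\ldots,u(l-1))\in\R^{ml}$ is called a \emph{word} of length $l$. We put $\Phi(w)=M(u(l-1))\cdots M(u(0))$.

\hd{Definition 1} A \emph{steering law} of length $l$ on a set $O\subset\R^n_*\times\R^n_*$ is a map $w:O\to\R^{ml}$ such that $\Phi(w(\xi,\eta))\xi=\eta$ for all $(\xi,\eta)\in O$. It is \emph{global} if $O=\R^n_*\times\R^n_*$.

\medskip
We call a map \emph{rational} if its entries are quotients of polynomials whose denominators have no zero on its domain. Write
\[
\mathcal B=\operatorname{span}\{B_1,\ldots,B_m\},\qquad \mathbf B(x)=[B_1x\ \cdots\ B_mx],\qquad \Delta(x)=\det\big(\mathbf B(x)\mathbf B(x)^T\big),
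\]
and let $Z=\{x:\Delta(x)=0\}$. A state $x\notin Z$ is sent to $\eta$ in one step by
\begin{equation}\label{last}
u=\mathbf B(x)^T\big(\mathbf B(x)\mathbf B(x)^T\big)^{-1}(\eta-Ax).
\end{equation}
For arbitrary $x$, $u^0$ and $v$, the input $u=u^0+\mathbf B(x)^T\adj\big(\mathbf B(x)\mathbf B(x)^T\big)v$ gives
\begin{equation}\label{push}
M(u)x=M(u^0)x+\Delta(x)v.
\end{equation}
The following lemma is used to move all initial states off $Z$ at the same time.

\hd{Lemma 1} Let $n=2$ and let $x:\R^2_*\to\R^2$ be rational. Let $\Gamma=\bigcap_j\{\phi_j>0\}$ be nonempty, where the $\phi_j$ are finitely many linear forms. Suppose that, for some constant $u^0$, we have $M(u^0)x(\xi)\in\Gamma$ whenever $x(\xi)\in Z$. Then there is a rational $u:\R^2_*\to\R^m$ with $M(u(\xi))x(\xi)\in\Gamma$ for all $\xi$.

\hd{Proof} Fix $v_0\in\Gamma$ and put
\[
h_j(\xi)=\frac{\max\{0,-\phi_j(M(u^0)x(\xi))\}}{\Delta(x(\xi))\,\phi_j(v_0)},
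\]
with $h_j(\xi)=0$ if $x(\xi)\in Z$. The numerator vanishes near each such point, so $h_j$ is continuous and semialgebraic. A continuous semialgebraic function on a closed semialgebraic set has polynomial growth \cite[Prop.~2.6.2]{BCR}. Identifying $\R^2_*$ with the closed set $\{(\xi,t):t\|\xi\|^2=1\}$, we obtain $c>0$ and a positive integer $r$ such that
\[
h_j(\xi)<\rho(\xi):=c\,(1+\|\xi\|^2+\|\xi\|^{-4})^r\quad\text{for all } j \text{ and } \xi.
\]
Now use \eqref{push} with $v=\rho(\xi)v_0$. \ $\square$

\hd{Theorem 1} Let $n=2$ and $m\geq2$. System \eqref{sys} is controllable if and only if it has a global rational steering law of length at most four. Without drift, four can be replaced by three. Neither bound can be lowered, even for continuous laws.

\hd{Proof} A global law implies controllability. Conversely, let the system be controllable. The set $Z$ is invariant under scalar multiplication. If $Z=\{0\}$, use \eqref{last}. Three cases remain.

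\emph{Case 1: $Z$ is a line $\R e_1$.} This line is not invariant, so we can choose $u^0$ and a basis with $M(u^0)e_1=e_2$. Write $M(u^0)e_2=(a,b)$. By \eqref{push} with $v=c(1+\|\xi\|^{-4})e_1$ we reach
\[
x(1)=\big(a\xi_2+c(1+\|\xi\|^{-4})\Delta(\xi),\ \xi_1+b\xi_2\big).
\]
On the line $\xi_1+b\xi_2=0$ we have $\Delta(\xi)=\kappa\|\xi\|^4$ with $\kappa>0$. If $c\kappa>|a|$, the first coordinate of $x(1)$ is therefore positive on that line. Thus $x(1)$ meets $Z$ only in positive multiples of $e_1$. Lemma 1 gives $x_2(2)>0$ for all $\xi$, and \eqref{last} completes a law of length three.

In the other two cases $Z$ contains a basis $e_1,e_2$. There are then nonzero vectors $c_j$ with $\mathcal Be_j\subset\R c_j$. Since $m\geq2$, the space $\mathcal B$ consists of all matrices with this property. So $m=2$, and after a linear change of inputs
\[
M(u)e_j=Ae_j+u_jc_j,\qquad j=1,2.
\]

\emph{Case 2: $c_1,c_2$ are dependent.} Let $\psi\neq0$ be a linear form with $\psi(c_1)=0$. As $\R c_1$ is not invariant, $\psi(Ac_1)\neq0$. Take $(\psi(Ax),\psi(x))$ as coordinates. After an affine change of inputs, $M(u)x=(u_1x_1+u_2x_2,\,x_1)$, and $u=sx/\|x\|^2$ sends $x$ to $(s,x_1)$. The values $s=1,\eta_2,\eta_1$ give the trajectory $\xi$, $(1,\xi_1)$, $(\eta_2,1)$, $\eta$.

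\emph{Case 3: $c_1,c_2$ are independent.} Now $Z$ is the union of the two axes. It is not invariant, so after exchanging the axes if necessary, $M(u')e_2\notin Z$ for some $u'$. The second row of $M(u)$ is $(g_1(u_1),g_2(u_2))$ with $g_1,g_2$ affine. We have $g_2\not\equiv0$ by the choice of $u'$, and $g_1\not\equiv0$ because $\R e_1$ is not invariant. At least one $g_j$ is nonconstant, since $c_1,c_2$ are independent.

We first bring the state into a half-plane $\{\sigma x_2>0\}$ with $\sigma=\pm1$. If both $g_j$ are nonconstant, which is always so without drift, solve $g_j(u_j)=\xi_j$. This gives $x_2(1)=\|\xi\|^2$ in one step.

Otherwise we use two steps. Let $\phi$ be the linear form with $\phi(c_1)=\phi(c_2)=1$. The inputs $u_j=\xi_j-\phi(Ae_j)$ give $\phi(x(1))=\|\xi\|^2>0$. Hence there are signs $\epsilon_j$ such that $x(1)$ meets the $j$th axis only in positive multiples of $\epsilon_je_j$. Choose $u^0$ so that $\epsilon_1g_1(u^0_1)$ and $\epsilon_2g_2(u^0_2)$ are nonzero and have the same sign $\sigma$. Lemma 1 gives $\sigma x_2(2)>0$.

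The half-plane meets $Z$ only in the ray of $\sigma e_2$, and $M(u')$ maps this ray into an open quadrant. By Lemma 1 one more step brings all states into that quadrant. Formula \eqref{last} then completes a law of length three or four.

For optimality, consider
\begin{equation}\label{sharp}
M(u)=\begin{bmatrix}0&u_2\\u_1&1\end{bmatrix},\qquad \tilde M(u)=\begin{bmatrix}0&u_2\\u_1&u_2\end{bmatrix}.
\end{equation}
In both systems any nonzero state can be sent to one with $x_2\neq0$, then off the axes, and then anywhere. So both are controllable. Neither sends $e_1$ to $e_1$ in one or two steps. This settles the case without drift.

Suppose that $M$ has a global continuous law of length three, and fix $\eta=e_1$. From $x(3)=e_1$ we get $x_2(2)\neq0$ and $u_1(2)x_1(2)=-x_2(2)$. Hence $x_1(2)\neq0$, and so $x_2(1)\neq0$ for all $\xi$. But $x_2(1)=u_1(0)\xi_1+\xi_2$ is continuous on the connected set $\R^2_*$ and equals $\pm1$ at $\xi=\pm e_2$. This is a contradiction. \ $\square$

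\hd{Remark 1} In both systems \eqref{sharp}, the state $e_1$ cannot leave the axes in one step. Lemmas 3 and 6 of \cite{Tie} should therefore allow two steps instead of one. The controllability criteria of \cite{Tie} are unaffected, and those lemmas are not used here.

\section{Continuous Steering in Arbitrary Dimension}

Let $S$ be the unit sphere of $\R^n$ and $\iota:S\to\R^n_*$ the inclusion. By Hopf's theorem, continuous maps $S\to\R^n_*$ are classified up to homotopy by their degree. We record how one step of a regular controllable system can change this degree. Put
\[
p(x,u)=x,\qquad f(x,u)=M(u)x,\qquad X=\{(x,u)\in\R^n_*\times\R^m: f(x,u)\neq0\},
\]
\[
\Lambda=\{(\deg p\gamma,\ \deg f\gamma):\ \gamma:S\to X\text{ continuous}\}\subset\Z^2 .
\]

The set $X$ is path connected, because its complement in $\R^n_*\times\R^m$ is semialgebraic of codimension at least two. Indeed, $\{u:\det M(u)=0\}$ has dimension less than $m$, and $\ker M(u)$ is a proper subspace unless $M(u)=0$. The latter happens for at most one $u$. It also requires $m\geq2$, since for $m=1$ every state would then reach only countably many lines.

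Hence $\Lambda$ is the image of a homomorphism $\pi_{n-1}(X)\to\Z^2$, and so it is a subgroup.

\hd{Definition 2} The \emph{index} of a regular controllable system is the integer $d\geq0$ such that $\{b:(0,b)\in\Lambda\}=d\Z$.

\medskip
Let $\epsilon$ be the sign of any nonzero value of $\det M(u)$. A constant input shows that $(1,\epsilon)\in\Lambda$. Therefore
\begin{equation}\label{lam}
\Lambda=\{(a,b): b-\epsilon a\in d\Z\}.
\end{equation}
If every $M(u)$ is invertible, then $p:X\to\R^n_*$ is a homotopy equivalence, and so $d=0$.

We need three lemmas to show that $d$ is the only obstruction. Call a word $w$ \emph{invertible} if $\Phi(w)$ is invertible, and in that case put
\[
T(w)=\Phi(w)^{-1}\im D\Phi(w)\subset\R^{n\times n}.
\]
Call $w$ \emph{full} if $\dim T(w)$ is maximal among the invertible words of all lengths. Fullness is an open condition. The next lemma is a matrix version of familiar facts on accessibility and universal controls \cite{JS,SW,BG}.

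\hd{Lemma 2} Let \eqref{sys} be regular and controllable.

(a) All full words have the same space $T(w)=\mathfrak h$. It is a Lie algebra, it contains every $T(w')$, and it is normalized by every invertible $\Phi(w')$. A concatenation of invertible words, one of which is full, is full.

(b) Let $H$ be the connected Lie subgroup of $GL_n(\R)$ with Lie algebra $\mathfrak h$. Near a full word $w_0$, the map $w\mapsto\Phi(w_0)^{-1}\Phi(w)$ is a submersion into $H$.

(c) $\mathfrak hx=\R^n$ for all $x\neq0$.

(d) Every transition between nonzero states is achieved by a full word.

\hd{Proof} For the word $ww'$ in which $w$ is applied first, the product rule gives
\[
T(ww')=T(w)+\Phi(w)^{-1}T(w')\Phi(w).
\]
So $ww'$ is full if $w$ or $w'$ is. If $w$ is full, then $T(w')\subset\Phi(w)T(w)\Phi(w)^{-1}$ for all invertible $w'$. The sum $\mathfrak h$ of all $T(w')$ thus has the same dimension as $T(w)$, and so equals it.

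Taking instead $w'$ full shows that every invertible $\Phi(w)$ lies in the normalizer of $\mathfrak h$. Then $T(w)$ lies in the Lie algebra of this normalizer, so $[\mathfrak h,\mathfrak h]\subset\mathfrak h$. This proves (a). The map $\Phi$ is tangent to the cosets of $H$ and has rank $\dim H$ at $w_0$, which proves (b).

The images of the maps $w\mapsto\Phi(w)x$, one for each length, cover $\R^n_*$. By Sard's theorem one of these maps has rank $n$ at some $w$. Invertible words are dense, so we may take $w$ invertible. Then $T(w)x=\R^n$, proving (c).

By (b) and (c), the states $\Phi(w)^{-1}\eta$ with $w$ full include a nonempty open set. By controllability and density, some invertible word sends $\xi$ into this set. This proves (d). \ $\square$

\hd{Lemma 3} Let \eqref{sys} be regular and controllable, and suppose that some $M(u)$ is singular. Then for some $\delta>0$ there is a continuous steering law on $\{(\xi,\eta):\|\eta-\xi\|<\delta\|\xi\|\}$.

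\medskip
The proof is given in the appendix. Its main difficulty is that no input need hold the state still, so even the case $\eta=\xi$ requires an argument.

For continuous maps $x,y:Y\to\R^n_*$, write $x\st y$ if $\Phi(w)x=y$ for some $l$ and some continuous $w:Y\to\R^{ml}$. This relation is transitive. It is preserved when both maps are precomposed with the same continuous map, or multiplied by the same positive continuous function.

\hd{Lemma 4} Under the assumptions of Lemma 3:

(a) if $Y$ is compact and $x,y$ are homotopic, then $x\st y$;

(b) for any $Y$, any $x$ and any continuous $\lambda:Y\to(0,\infty)$, we have $x\st\lambda x$.

\hd{Proof} For (a), subdivide the homotopy into small pieces and apply Lemma 3 to each.

For (b) it suffices to prove $z\st\lambda z$ on $Y=\{(z,\lambda)\}=S\times(0,\infty)$. Choose $u^0$ and $z_0\in S$ with $M(u^0)z_0=0$, and choose $u^1$ with $M_1=M(u^1)$ invertible. Then
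\[
M\big(u^0+t(u^1-u^0)\big)z_0=tM_1z_0\qquad(t\in\R).
\]
Let $V\neq S$ be a closed spherical cap, and let $\varphi:S\to S$ be a map of degree one with $\varphi(V)=\{z_0\}$. Let $t:Y\to(0,\infty)$ be continuous and equal to $1$ whenever $z\notin V$. Then
\[
z\ \st\ \varphi(z)\ \st\ tM_1\varphi(z)\ \st\ tM_1^2\varphi(z)\ \st\ tz .
\]
The middle arrows use the inputs $u^0+t(u^1-u^0)$ and $u^1$. The outer arrows follow from (a) on $S$, since $\varphi$ and $M_1^2\varphi$ have degree one. Take a partition of unity $\psi_1+\psi_2=1$ supported in two caps, and apply this first with $t=\lambda^{\psi_1(z)}$ and then with $t=\lambda^{\psi_2(z)}$. \ $\square$

\hd{Theorem 2} For a regular controllable system \eqref{sys}, the following are equivalent:

(i) it has a global continuous steering law;

(ii) it has a global real analytic steering law;

(iii) its index is $d=1$.

\hd{Proof} Assume (i), fix $\eta$, and let $\xi$ range over $S$. No $x(k)$ vanishes, because the trajectory ends at $\eta\neq0$. The degrees $a_k$ of the maps $\xi\mapsto x(k)$ satisfy $a_0=1$, $a_l=0$ and $(a_k,a_{k+1})\in\Lambda$. By \eqref{lam}, $1\in d\Z$, which is (iii).

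Assume (iii). Then some $M(u)$ is singular, so Lemma 4 applies. Moreover $\Lambda=\Z^2$. Choose $\gamma,\gamma':S\to X$ realizing $(1,0)$ and $(0,1)$, and let $e$ be a constant nonzero vector. By Hopf's theorem and Lemma 4(a),
\[
\iota\st p\gamma\st f\gamma\st e,\qquad e\st p\gamma'\st f\gamma'\st\iota .
\]
With Lemma 4(b) we obtain $\xi\st\|\xi\|e\st\|\eta\|e\st\eta$ on $\R^n_*\times\R^n_*$, which is (i).

Clearly (ii) implies (i). Assume (i) and fix a full word $w_0$. Steer $\xi$ continuously to $\Phi(w_0)^{-1}\eta$ and then apply $w_0$. This gives a continuous law $\omega(z)$, where $z=(\xi,\eta)$. Put $F(z,w)=\Phi(w)\xi-\eta$ and $J=D_wF$. By Lemma 2(c), $J$ is surjective along the graph of $\omega$. Consider the equation
\[
F\big(z,\,w+J(z,w)^Tv\big)=0,\qquad v\in\R^n .
\]
On the graph it is solved by $v=0$, and its derivative in $v$ there is the invertible matrix $JJ^T$. The implicit function theorem gives analytic local solutions, which agree near the graph by uniqueness. So there is an analytic solution $v(z,w)$ on a neighborhood $\Omega$ of the graph.

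By Whitney's theorem \cite[Lemma 6]{Whi}, a continuous map on an open subset of Euclidean space can be approximated by an analytic one within any positive continuous tolerance. Hence some analytic $\tilde\omega$ has its graph in $\Omega$. Then $\tilde\omega+J(z,\tilde\omega)^Tv(z,\tilde\omega)$ is an analytic law. \ $\square$

\medskip
We next turn the condition $d=1$ into algebraic tests. Call $(x,u)$ a \emph{transversal zero} if
\[
x\neq0,\qquad M(u)x=0,\qquad \rank\,[M(u)\ \ B_1x\ \cdots\ B_mx]=n .
\]

\hd{Lemma 5} A regular controllable system with a transversal zero has index one.

\hd{Proof} At a transversal zero $f$ is a submersion. So it has a continuous right inverse, with values in $\R^n_*\times\R^m$, on a small closed ball about $0$. Let $\gamma$ be its restriction to the boundary sphere. Then $f\gamma$ has degree one. The map $p\gamma$ extends to the ball and so has degree zero. \ $\square$

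\medskip
An affine space of invertible $n\times n$ matrices has dimension at most $\binom n2$ \cite{Qui,dSP}. The next lemma strengthens this bound over $\R$. Its induction follows the approach of de Seguins Pazzis \cite{dSP2}, which rests on work of Atkinson.

\hd{Lemma 6} A regular system with $m>\binom n2$ has a transversal zero.

\hd{Proof} By shifting $u$ and multiplying on the left by an invertible matrix, we may assume $A=I$. We prove by induction on $n\geq1$ that if $\dim\mathcal B=m>\binom n2$, then
\begin{equation}\label{tz}
(I+B)x=0,\qquad \im(I+B)+\mathcal Bx=\R^n
\end{equation}
for some $B\in\mathcal B$ and $x\neq0$. If $\mathcal Bx=\R^n$ for some $x$, as is the case for $n=1$, choose $B$ with $Bx=-x$.

Otherwise $\mathbf B(x)$ has rank less than $n$ over the field of rational functions. So there is a nonzero polynomial row vector $y(x)$ with $y(x)Bx\equiv0$ for all $B\in\mathcal B$. Fix a monomial order and write $y=\sum_{j=1}^ky_j(x)\phi_j$. Here $1\leq k\leq n$, the $\phi_j$ are independent constant rows, and the polynomials $y_j$ have distinct leading monomials $\mu_j$.

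Consider the linear map $(\ell_1,\ldots,\ell_k)\mapsto\sum_j y_j\ell_j$ on the $kn$-dimensional space of $k$-tuples of linear forms. Its rank is at least the number of distinct monomials $\mu_jx_i$. For $j<j'$, at most one pair $(i,i')$ satisfies $\mu_jx_i=\mu_{j'}x_{i'}$. So the rank is at least $kn-\binom k2$, and the kernel has dimension at most $\binom k2$. This kernel contains $(\phi_1B,\ldots,\phi_kB)$ for every $B\in\mathcal B$.

Let $U=\bigcap_j\ker\phi_j$ and $\mathcal B'=\{B\in\mathcal B:\im B\subset U\}$. We have shown that $\dim\mathcal B'\geq m-\binom k2$. The restrictions of the elements of $\mathcal B'$ to $U$ form a space of dimension at least
\[
m-\binom k2-k(n-k)>\binom{n-k}2 .
\]
In particular $U\neq0$. By induction there are $B\in\mathcal B'$ and a nonzero $x\in U$ with $(I+B)x=0$ and $(I+B)U+\mathcal B'x=U$. Since $I+B$ induces the identity on $\R^n/U$, \eqref{tz} follows. \ $\square$

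\hd{Theorem 3} Every regular controllable system with $m>n(n-1)/2$ has a global analytic steering law. For every $n\geq2$, there is a regular controllable system with drift and $m=n(n-1)/2$ that has no global continuous steering law.

\hd{Proof} The first claim follows from Lemmas 5 and 6 and Theorem 2.

For the second, let $R$ be the permutation matrix that reverses the coordinates. Take $M(u)=R(I+U(u))$, where $U(u)$ runs over the strictly upper triangular matrices. The products $M(0)M(u)$ and $M(u)M(0)$ give all upper and lower unitriangular matrices. These generate $SL_n(\R)$, so the system is controllable. Every $M(u)$ is invertible, so $d=0$. \ $\square$

\hd{Remark 2} Regularity cannot be dropped from Theorem 3 when $n\geq6$. Write $x=(x',x'')\in\R^3\times\R^{n-3}$ and consider the step
\[
x\mapsto(0,\,a\times x',\,0)+Ex'',
\]
where the cross product occupies coordinates $4,5,6$. The inputs are $a\in\R^3$ and $E\in\R^{n\times(n-3)}$, so $m=n^2-3n+3>\binom n2$. Any transition takes at most two steps. But the first step of a global continuous law would give a nowhere vanishing tangent field $a(x')\times x'$ on the unit sphere of $\R^3$, which is impossible.

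\hd{Theorem 4} (a) Fix $B_1,\ldots,B_m$. For all $A$ outside a set of Lebesgue measure zero, the following holds: if \eqref{sys} is controllable, it has a global continuous steering law if and only if some $M(u)$ is singular.

(b) Let $A=0$. For all $(B_1,\ldots,B_m)$ outside a set of Lebesgue measure zero, the following holds: if \eqref{sys} is controllable, it has a global continuous steering law if and only if $m\geq n$ or $M(u)$ is singular for some $u\neq0$.

\hd{Proof} In both cases almost all systems are regular, so Theorem 2 applies.

(a) The map $(x,u,A)\mapsto M(u)x$ is a submersion for $x\neq0$. By the parametric transversality theorem, for almost all $A$ every zero of $f$ is transversal. A singular $M(u)$ then gives $d=1$ by Lemma 5. If there is none, $d=0$.

(b) The same argument, with the $B_i$ as parameters, applies to zeros with $u\neq0$. If $m\geq n$, then $(e_1,0)$ is a transversal zero for almost all systems. In the remaining case $m<n$ and $X=\R^n_*\times\R^m_*$. If $\deg p\gamma=0$, we can deform $\gamma$ until $p\gamma$ is a constant $e$. Then $f\gamma$ takes values in the proper subspace $\mathcal Be$ and has degree zero. So $d=0$. \ $\square$

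\medskip
For a single input, neither regularity nor genericity has to be assumed.

\hd{Theorem 5} A controllable system with $m=1$ is regular. It has a global continuous steering law if and only if $\det(A+uB_1)$ has a real root $\tau$ of odd multiplicity with $\rank(A+\tau B_1)=n-1$. If there is no such root, then $d=2$ when $\det M(u)$ changes sign, and $d=0$ when it does not.

\hd{Proof} Suppose that $\det M(u)\equiv0$. Kronecker's theory of singular pencils \cite[Ch.~XII]{Gan} gives a row $y(u)=\sum_{j=0}^ry_ju^j$ with linearly independent coefficients and $y(u)M(u)\equiv0$. Choose $\eta$ with $y(u)\eta\equiv1$. Then $\eta$ is in the range of no $M(u)$, contradicting controllability. So the system is regular.

Let $W=S\times\R$ and $K=W\cap f^{-1}(0)$. Then $X$ deformation retracts onto $W\setminus K$. The part of $K$ over a real root $\tau$ is the unit sphere of $\ker M(\tau)$. It is connected if the corank of $M(\tau)$ is at least two, and it consists of two points if the corank is one.

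By duality in the oriented $n$-manifold $W$, the group $H_n(W,W\setminus K)$ is free on the orientation classes $o_j$ along the components of $K$. Let $\kappa_j=f_*o_j\in H_n(\R^n,\R^n_*)=\Z$ be the local degrees. By the exact sequence of the pair, $H_{n-1}(X)$ is generated by the classes $\partial o_j$ and one slice $S\times\{u\}$ with $M(u)$ invertible. Their images under $(p_*,f_*)$ are
\begin{equation}\label{gen}
(0,\kappa_j)\quad\text{and}\quad(1,\epsilon).
\end{equation}

The sum of the $\kappa_j$ over $\tau$ is the degree of $f$ on a thin slab around $S\times\{\tau\}$. Up to sign, it equals the jump of $\operatorname{sign}\det M(u)$ at $\tau$. So in corank at least two, $\kappa_j=\pm2$ for odd multiplicity and $\kappa_j=0$ for even multiplicity.

In corank one, Gaussian elimination near $\tau$ gives
\[
M(u)=R(u)\diag(\det M(u),1,\ldots,1)R'(u)
\]
with $R,R'$ continuous and invertible. Up to sign, $\kappa_j$ is then the local degree of the map $(u,x_2,\ldots,x_n)\mapsto(\det M(u),x_2,\ldots,x_n)$. It is $\pm1$ for odd multiplicity and $0$ for even multiplicity.

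If a root as in the theorem exists, the corresponding $\partial o_j$ is represented by a small sphere, so $d=1$. Otherwise all $\kappa_j$ are even, and $d$ is even by \eqref{gen}. If in addition $\det M(u)$ changes sign, then $(1,1),(1,-1)\in\Lambda$ and $d=2$. If it does not change sign, all $\kappa_j$ vanish and $d=0$. Theorem 2 completes the proof. \ $\square$

\section{Piecewise Continuous Steering}

When one formula is not enough, we ask how many are needed. The following definition adapts that of topological complexity \cite{Far}.

\hd{Definition 3} The \emph{steering number} $\nu$ of \eqref{sys} is the least number of open sets that cover $\R^n_*\times\R^n_*$ and each carry a continuous steering law. The lengths of these laws may differ.

\hd{Theorem 6} Let \eqref{sys} be regular and controllable, and suppose that some $M(u)$ is singular. Then $\nu\leq3$. If $n$ is even or $\det M(u)<0$ for some $u$, then $\nu\leq2$. If $m=1$, $n$ is odd and $\det M(u)\geq0$ for all $u$, then $\nu=3$.

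\hd{Proof} By Lemma 4(b), for the upper bounds it suffices to cover $S\times S$ by open sets on which $\xi\st\eta$. By \cite[Thm.~8]{Far}, $S\times S$ has a cover by three open sets on each of which the projections $\xi$ and $\eta$ are homotopic. Shrink the cover so that this also holds on the closures. Lemma 4(a) then gives $\nu\leq3$.

If $n$ is even, $\iota$ is homotopic to $-\iota$. If $n$ is odd and $\det M(u)<0$, then $M(u)\iota$ is homotopic to $-\iota$. In both cases $\iota\st-\iota$. Now $\xi$ is homotopic to $\eta$ on $\{\xi^T\eta\geq-\frac12\}$, and $-\xi$ is homotopic to $\eta$ on $\{\xi^T\eta\leq\frac12\}$. The interiors of these two compact sets cover $S\times S$, so $\nu\leq2$.

For the last claim we use the cup product argument of \cite{Far}. Let $\theta$ generate $H^{n-1}(\R^n_*;\mathbb Q)$, and let $\alpha,\beta$ be its pullbacks to $\R^n_*\times\R^n_*$ by the two projections. In \eqref{gen} all $\kappa_j$ vanish and $\epsilon=1$, so $f^*\theta=p^*\theta$ on $X$. Each step of a continuous law on an open set $O$ defines a map $O\to X$. Hence $\alpha-\beta$ restricts to zero on $O$. A cover by two such sets would give $(\alpha-\beta)^2=0$. But $n-1$ is even, so $(\alpha-\beta)^2=-2\alpha\beta\neq0$. \ $\square$

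\hd{Remark 3} Without drift, $M(0)=0$ and $\det M(-u)=(-1)^n\det M(u)$. So a regular controllable system without drift has $\nu=1$ if $d=1$, and $\nu=2$ otherwise. Theorems 5 and 6 also determine $\nu$ for every controllable single-input system that has a singular transition matrix.

\section{Examples}

The first example gives an explicit rational law. The other two show that all the values of $\nu$ and $d$ allowed above occur.

\hd{Example 1} Consider the first system in \eqref{sharp}. Put
\[
q=\|\xi\|^2+\xi_2+\xi_2^2/\|\xi\|^2 .
\]
With $r=\|\xi\|$ and $s=\xi_2/r$, we have $q=r^2+rs+s^2>0$. The inputs
\[
u(0)=(\xi_1,\xi_2),\quad u(1)=(1+\|\xi\|^{-2},0),\quad u(2)=(0,1),\quad u(3)=(\eta_2/q-1,\ \eta_1/q)
\]
produce the trajectory
\[
\xi\ \mapsto\ (\xi_2^2,\ \xi_1^2+\xi_2)\ \mapsto\ (0,q)\ \mapsto\ (q,q)\ \mapsto\ \eta .
\]
By the proof of Theorem 1, every individual transition is possible in at most three steps, but no global continuous law has fewer than four.

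\hd{Example 2} Let $n=3$, let $P$ be a cyclic permutation matrix, and put $Q=vv^T$ with $v=(1,1,0)/\sqrt2$. Consider the single-input systems
\[
M_1(u)=P(I-Q+uQ),\qquad M_3(u)=P(Q+u(I-Q)),\qquad M_2(u)=-M_3(u).
\]
Put $v_i=P^iv$ and $Q_i=v_iv_i^T$ for $i=0,1,2$. In each system the input $u=1$ gives $\pm P$, which has finite order. So the products of transition matrices include all $e^{tQ_i}$ for $M_1$, and all $e^{t(I-Q_i)}$ for $M_2$ and $M_3$.

In either case, the Lie algebra generated by the three exponents is invariant under $\operatorname{ad}Q$, whose eigenvalues are $0,\pm1$. It therefore contains the components
\[
QQ_i(I-Q)=\tfrac12v(v_i-\tfrac12v)^T,\qquad i=1,2,
\]
and their transposes. The two vectors $v_i-\frac12v$ span $v^\perp$, so these matrices generate $\mathfrak{sl}_3(\R)$. Hence all three systems are controllable.

Their determinants are $u$, $-u^2$ and $u^2$ for $M_1$, $M_2$ and $M_3$. By Theorems 5 and 6, the system $M_j$ has steering number exactly $j$.

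\hd{Example 3} Every integer $r\geq2$ is the index of a system with two inputs. Identify $\R^{2r}$ with $\mathbb C^r$ and put $z=u_1+\mathrm iu_2$. Let $J$ be the nilpotent Jordan block and $P$ the cyclic shift matrix of size $r$. Take
\[
M(z)=P(I+J)^{-1}(zI+J).
\]
Since $M(1)=P$ has finite order, the products of transition matrices include $(I+J)^{-r}\prod_{j=1}^r(z_jI+J)$. As $J^r=0$, these are all the complex polynomials in $J$. In particular they include $I+tJ^{r-1}$ for $t\in\mathbb C$. The conjugates of these matrices by powers of $P$ generate $SL_r(\mathbb C)$. So the system is regular and controllable.

The Smith form of $M(z)$ is $\diag(z^r,1,\ldots,1)$, up to order. The transforming matrices are invertible for all $z\in\mathbb C$ and do not affect degrees. We may thus compute $\Lambda$ from $f(x,z)=(z^rx_1,x')$, where $x'=(x_2,\ldots,x_r)$.

Perturb $\gamma:S\to X$ so that it is smooth and $0$ is a regular value of its component $x'$. The zero set of this component is a closed oriented one-manifold, on which $x_1$ and $z$ do not vanish. The degrees of $p\gamma$ and $f\gamma$ are the total winding numbers of $x_1$ and $z^rx_1$ along it. So they differ by a multiple of $r$. The choice $x=\iota$, $z=x_1$ gives $(1,r+1)\in\Lambda$. Hence $d=r$.

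Thus this system can send a nonzero state to the origin and can change degrees, yet it has no global continuous steering law. In particular, the exceptional set in Theorem 4(a) cannot be omitted.

\section{Conclusions}

For controllable multi-input systems in dimension two, the case distinctions in the steering inputs can always be replaced by one rational formula with at most four steps. For regular controllable systems in any dimension, the index is the only obstruction to a continuous or analytic formula. We have decided when it equals one for all single-input systems, for regular systems with more than $n(n-1)/2$ inputs, and for almost all other controllable systems.

For the remaining regular systems the criterion is topological, and we have no algebraic formula for the index. Also left open are a criterion for nonregular systems and bounds on the length of continuous laws when $n\geq3$.

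\section{Appendix}

We use two published results.

\medskip\noindent
\textbf{(F1)} Let $G\subset GL_n(\R)$ be a closed connected subgroup that contains the positive scalars and is transitive on $\R^n_*$. Then $G=\R_{>0}\,C\,L$, where $C$ is a compact group commuting with $L$, and $L$ is either trivial or a connected noncompact group with simple Lie algebra and finite center. This is read off from the classification of transitive linear groups \cite{BW}, \cite[Thm.~6.17]{Kra}.

\medskip\noindent
\textbf{(F2)} Let $L$ be a connected noncompact simple Lie group with finite center, and let $P\neq L$ be a parabolic subgroup. A subsemigroup of $L$ with nonempty interior that is transitive on $L/P$ equals $L$ \cite{SM,SMT}.

\hd{Proof of Lemma 3} In the spirit of Coron's return method \cite{Cor}, we look for a full word whose product is close to the identity.

The normalizer of $\mathfrak h$ in $GL_n(\R)$ is a real algebraic group, so it has a finite number $q$ of components. It contains all invertible products $\Phi(w)$. Let $G$ be its identity component. By Lemma 2(c), all orbits of $H$ in the connected set $\R^n_*$ are open. So $H$ is transitive, and (F1) applies to $G\supset H$. Enlarge $C$ to contain the center of $L$. Then $\R_{>0}C$ is the kernel of a homomorphism $\pi$ from $G$ onto the adjoint group $\bar L$ of $L$.

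The Lie algebra $\mathfrak l$ of $L$ is contained in $\mathfrak h$. Otherwise these two ideals of the Lie algebra of $G$ would commute, because $\mathfrak l$ is simple. By Schur's lemma the commutant of $H$ is $\R$, $\mathbb C$ or $\mathbb H$, and none of these contains a noncompact simple group.

Let
\[
\Sigma=G\cap\{\Phi(w): w\text{ full}\}.
\]
By Lemma 2, $\Sigma$ is a semigroup. For each $s\in\Sigma$ it contains $sV$ for some neighborhood $V$ of $I$ in $H$.

\emph{Step 1: $\Sigma$ is transitive on $\R^n_*$.} We show that $y\in\Sigma x$ is an equivalence relation. It is transitive because $\Sigma$ is a semigroup. By Lemma 2(d), some product $t$ of a full word fixes $x$, and $t^q\in\Sigma$. So the relation is reflexive. If $y=sx$ with $s\in\Sigma$, choose a product $t$ of a full word with $ty=x$. Then $(ts)^{q-1}t$ lies in $\Sigma$ and sends $y$ to $x$. So the relation is symmetric. Its classes are open, since $sVx$ is a neighborhood of $sx$. As $\R^n_*$ is connected, there is only one class.

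\emph{Step 2: $\pi(\Sigma)=\bar L$.} We may assume that $L$ is nontrivial. Let $\mathfrak a$ be a maximal split abelian subalgebra of $\mathfrak l$. Let $E\subset\R^n$ be the weight space of its largest weight in a lexicographic order. Then $E$ is invariant under $\R_{>0}C$ and under the corresponding minimal parabolic subgroup $P_0$. Hence its stabilizer $P$ in $L$ is parabolic. Since $\mathfrak a$ is nonzero and traceless, $E\neq\R^n$. Transitivity of $G$ then gives $P\neq L$.

By the Bruhat decomposition, any $g\in L$ can be written as $p_1\sigma p_2$, with $p_1,p_2\in P_0$ and $\sigma$ normalizing $\mathfrak a$. Since $\sigma E$ is again a weight space, $gE\cap E=p_1(\sigma E\cap E)$ is either $E$ or $0$. Every nonzero vector therefore lies in exactly one translate $gE$. This defines a $G$-equivariant surjection $\R^n_*\to L/P$.

By Step 1, $\pi(\Sigma)$ is transitive on $L/P$. It has nonempty interior because $\mathfrak l\subset\mathfrak h$. Now apply (F2).

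\emph{Step 3: $\Sigma$ meets $C$.} Put $\chi=\log\det$ on $G$, and consider the additive semigroup
\[
D=\chi(\Sigma\cap\ker\pi)\subset\R .
\]
An element of $\R_{>0}C$ with determinant one lies in $C$, so it suffices to show that $0\in D$.

The polynomial $\det M(u)$ is nonzero and has a real zero, so it is nonconstant. Hence the trace does not vanish identically on $\mathfrak h$. It vanishes on $\mathfrak l$, and $\mathfrak h=\mathfrak l\oplus(\mathfrak h\cap\ker d\pi)$. So some $\zeta\in\mathfrak h\cap\ker d\pi$ has nonzero trace. Multiplying by $e^{t\zeta}$ for small $t$ shows that $D$ is open.

Moreover, $|\det M(u)|$ takes every positive value. Since $sM(u)^q\in\Sigma$ for $s\in\Sigma$ and invertible $M(u)$, the function $\chi$ is unbounded above and below on $\Sigma$.

We claim that $D$ contains numbers of both signs. This is now clear if $L$ is trivial. Otherwise use the Cartan decomposition $\bar L=\bar K\exp(\mathfrak a)\bar K$, with $\bar K$ compact. By Step 2, finitely many open sets $\pi(sV)$, with $sV\subset\Sigma$ and $V$ relatively compact, cover $\bar K$. So there is a constant $b$ such that each element of $\bar K$ has a preimage in $\Sigma$ with $|\chi|\leq b$.

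Let $\sigma_1,\ldots,\sigma_r\in\bar K$ represent the Weyl group. Given $s\in\Sigma$, write $\pi(s)=k_1e^ak_2$ with $k_1,k_2\in\bar K$ and $a\in\mathfrak a$. The Weyl group fixes no nonzero vector of $\mathfrak a$, so
\[
\prod_{j=1}^r(\sigma_jk_1^{-1})\,\pi(s)\,(k_2^{-1}\sigma_j^{-1})=\exp\Big(\sum_{j=1}^r\operatorname{Ad}(\sigma_j)a\Big)=1 .
\]
Replace $\pi(s)$ by $s$, and each of the $2r$ factors from $\bar K$ by a preimage as above. The resulting product shows that $D$ contains a number within $2rb$ of $r\chi(s)$. This proves the claim.

Being open, $D$ contains a positive and a negative number with rational ratio. A positive integer combination of them is zero, so $0\in D$.

\emph{Step 4: construction of the law.} Let $w_0$ be a full word with $c=\Phi(w_0)\in C$. The statement of the lemma does not depend on the norm, so we use a $C$-invariant Euclidean norm. For $\|x\|=1$, the differential $J_x$ of $w\mapsto\Phi(w)x$ at $w_0$ is surjective by Lemma 2(c). Apply the inverse function theorem to
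\[
v\mapsto\Phi(w_0+J_x^Tv)x,
\]
uniformly on the compact unit sphere. This gives $\delta\in(0,1)$ and a continuous map $w(x,y)$, defined for $\|x\|=1$ and $\|y-cx\|<2\delta$, with $\Phi(w(x,y))x=y$.

Since $C$ is compact, $\|c^j-I\|<\delta$ for some $j\geq1$. If $\|\eta-\xi\|<\delta\|\xi\|$, then $\|\eta-c^j\xi\|<2\delta\|\xi\|$. Apply $w_0$ exactly $j-1$ times, and then apply the word
\[
w\big(c^{j-1}\xi/\|\xi\|,\ \eta/\|\xi\|\big).
\]
This steers $\xi$ to $\eta$ and depends continuously on $(\xi,\eta)$. \ $\square$

\begin{thebibliography}{99}

\bibitem{GTZ} T. Goka, T. J. Tarn, and J. Zaborszky, ``On the controllability of a class of discrete bilinear systems,'' \emph{Automatica}, vol. 9, pp. 615--622, 1973.

\bibitem{EM} M. E. Evans and D. N. P. Murthy, ``Controllability of a class of discrete time bilinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 22, pp. 78--83, 1977.

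\bibitem{Tie12} L. Tie et al., ``On controllability of a class of discrete-time homogeneous bilinear systems with solvable controls,'' \emph{Int. J. Robust Nonlinear Control}, vol. 22, pp. 591--603, 2012.

\bibitem{TieAut} L. Tie, ``On controllability and near-controllability of discrete-time inhomogeneous bilinear systems without drift,'' \emph{Automatica}, vol. 50, pp. 1898--1908, 2014.

\bibitem{Tie} L. Tie, ``On controllability and near-controllability of multi-input discrete-time bilinear systems in dimension two,'' arXiv:1401.5567, 2014.

\bibitem{Far} M. Farber, ``Topological complexity of motion planning,'' \emph{Discrete Comput. Geom.}, vol. 29, pp. 211--221, 2003.

\bibitem{AG} M. Abdelgalil and T. T. Georgiou, ``Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\R)$,'' arXiv:2411.18766, 2024.

\bibitem{DR} J. Dominy and H. Rabitz, ``Dynamic homotopy and landscape dynamical set topology in quantum control,'' arXiv:1102.4360, 2011.

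\bibitem{Vas} L. N. Vaserstein, ``Reduction of a matrix depending on parameters to a diagonal form by addition operations,'' \emph{Proc. Amer. Math. Soc.}, vol. 103, pp. 741--746, 1988.

\bibitem{BCR} J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{JS} B. Jakubczyk and E. D. Sontag, ``Controllability of nonlinear discrete-time systems: a Lie-algebraic approach,'' \emph{SIAM J. Control Optim.}, vol. 28, pp. 1--33, 1990.

\bibitem{SW} E. D. Sontag and F. R. Wirth, ``Remarks on universal nonsingular controls for discrete-time systems,'' \emph{Systems Control Lett.}, vol. 33, pp. 81--88, 1998.

\bibitem{BG} J. Bochi and N. Gourmelon, ``Universal regular control for generic semilinear systems,'' arXiv:1201.1672, 2012.

\bibitem{Whi} H. Whitney, ``Analytic extensions of differentiable functions defined in closed sets,'' \emph{Trans. Amer. Math. Soc.}, vol. 36, pp. 63--89, 1934.

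\bibitem{Qui} R. Quinlan, ``Spaces of matrices without non-zero eigenvalues in their field of definition, and a question of Szechtman,'' \emph{Linear Algebra Appl.}, vol. 434, pp. 1580--1587, 2011.

\bibitem{dSP} C. de Seguins Pazzis, ``Large affine spaces of non-singular matrices,'' arXiv:1102.2493, 2011.

\bibitem{dSP2} C. de Seguins Pazzis, ``From primitive spaces of bounded rank matrices to a generalized Gerstenhaber theorem,'' \emph{Quart. J. Math.}, vol. 65, pp. 319--325, 2014.

\bibitem{Gan} F. R. Gantmacher, \emph{The Theory of Matrices}, vol. 2. Chelsea, 1959.

\bibitem{BW} W. M. Boothby and E. N. Wilson, ``Determination of the transitivity of bilinear systems,'' \emph{SIAM J. Control Optim.}, vol. 17, pp. 212--221, 1979.

\bibitem{Kra} L. Kramer, ``Two-transitive Lie groups,'' \emph{J. Reine Angew. Math.}, vol. 563, pp. 83--113, 2003.

\bibitem{SM} L. A. B. San Martin, ``Invariant control sets on flag manifolds,'' \emph{Math. Control Signals Systems}, vol. 6, pp. 41--61, 1993.

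\bibitem{SMT} L. A. B. San Martin and P. A. Tonelli, ``Semigroup actions on homogeneous spaces,'' \emph{Semigroup Forum}, vol. 50, pp. 59--88, 1995.

\bibitem{Cor} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Systems}, vol. 5, pp. 295--312, 1992.

\end{thebibliography}

\end{document}
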